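# Value Iteration for Variance-Penalized Markov Decision Processes: An Elementary Convergence Proof and Its Exact Scope

Claude

*Autonomous unpublished manuscript*

In a variance-penalized Markov decision process (MDP), a policy is scored by its long-run mean reward less a multiple of its long-run variance. Gosavi (2014) proposed a two-time-scale value iteration algorithm for this problem and stated that its greedy policies converge to a policy $\mu_*$ supplied by a Bellman equation. That equation can have several solutions, and the theorem is false as printed. It is shown here that convergence to $\mu_*$ holds for all runs if and only if the equation determines $\mu_*$. The theorem is thereby proved in every case in which its conclusion is true. The proof rests on one span estimate and a finite family of parabolas, and it uses no differential equations or stochastic approximation theorems. It also shows that the numerical iterates always converge.

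**Keywords:** variance-penalized MDPs; dynamic programming; relative value iteration; two time scales; span seminorm

## 1. Introduction

Average-reward MDPs model systems in which an action is chosen at every transition of a Markov chain. A decision-maker who dislikes fluctuating rewards may subtract a variance penalty from the average reward (Filar et al., 1989). The penalty in each transition then depends on the mean reward of the whole policy, so classical value iteration does not apply directly. Gosavi (2014) handles this by running relative value iteration while slowly adjusting an estimate of the mean. Items from that paper are cited below with the prefix G. Its main convergence result is Theorem G3.3.

The structure of the problem has been studied by several authors. Replacing the mean by a free parameter produces an ordinary MDP (Xia, 2016, 2020). Xia and Ma (2023) describe the resulting envelope of parabolas and its fixed-point equation. Xia (2020) shows that the corresponding Bellman condition is necessary for optimality and observes that it is not sufficient. Section 2 draws on these ideas and on the classical argument of Howard (1960).

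On the algorithmic side, Federgruen and Schweitzer (1981) treat value iteration with parameters that are known to converge. Comparing the error of value iteration with the transition matrix of an optimal policy is a standard device. The closest use of it is in Mustafin et al. (2024), who obtain span contraction for fixed rewards, a constant step size, and a unique optimal policy. Freezing a slow variable over blocks of iterations is the idea behind two-time-scale analysis (Borkar, 1997).

The aim here is a short proof of Theorem G3.3. The published argument, which appears to be the only earlier analysis of this recursion, invokes a stability theorem and a two-time-scale theorem from Borkar (2008) and two theorems of Abounadi et al. (2001). The proof below needs only basic facts about finite regular Markov chains.

The statement must first be corrected. Read literally, Theorem G3.3 cannot be proved: the greedy policies may settle on a suboptimal solution of the Bellman equation, or may never settle. The missing hypothesis is uniqueness, which is shown to be necessary as well as sufficient. If Assumption G3.1 is instead read as including the differentiability used to derive it, the required uniqueness follows, up to ties among optimal policies. The reinforcement learning result, Theorem G4.3, is not treated.

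Section 2 contains the Bellman equations, and Section 3 the algorithm and the theorem. Examples follow in Section 4 and conclusions in Section 5. The convergence proof is in Appendix A.

## 2. Variance-Penalized MDPs

### 2.1 *Notation and Background*

The state set $\mathcal S$ and the action sets $\mathcal A(i)$ are finite. Action $a$ moves the system from $i$ to $j$ with probability $p(i,a,j)$ and reward $r(i,a,j)$. Policies are stationary and deterministic. As in Gosavi (2014), the transition matrix $P_\mu$ of every policy $\mu$ is regular, meaning that some power of it is strictly positive. Its stationary row vector $\Pi_\mu$ is then strictly positive.

Let $\rho_\mu$ and $\sigma_\mu^2$ be the mean and variance of the one-step reward in steady state. For a fixed $\theta>0$, a policy is *optimal* if it maximizes
$$\phi_\mu=\rho_\mu-\theta\sigma_\mu^2 .$$

Write $e$ for a vector of ones, $\|\cdot\|$ for the maximum norm, and $\operatorname{sp}(x)=\max x-\min x$. Fix a state-action pair $(i^*,a^*)$. For a scalar $\rho$, a function $h$ on states, and a function $Q$ on state-action pairs, put
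$$w_\rho(i,a)=\sum_j p(i,a,j)\left[r(i,a,j)-\theta(r(i,a,j)-\rho)^2\right],$$
$$(Ph)(i,a)=\sum_j p(i,a,j)h(j),\qquad J_Q(i)=\max_aQ(i,a).$$
A policy $\mu$ is *greedy* for $Q$ if $Q(i,\mu(i))=J_Q(i)$ for all $i$.

**Definition 2.1:** Let
$$\Phi_\mu(\rho)=\phi_\mu-\theta(\rho-\rho_\mu)^2,\qquad \Phi(\rho)=\max_\mu\Phi_\mu(\rho).$$
A policy $\mu$ is *$\rho$-optimal* if $\Phi_\mu(\rho)=\Phi(\rho)$, and *consistent* if it is $\rho_\mu$-optimal. A number $\rho$ is a *switching point* if two $\rho$-optimal policies have different means.

Two of these parabolas with different means intersect exactly once. Hence there are only finitely many switching points.

### 2.2 *Bellman Equations*

Define
$$(L_{\mu,\rho}h)(i)=(w_\rho+Ph)(i,\mu(i)),\qquad (G_\rho h)(i)=\max_a\,(w_\rho+Ph)(i,a).$$
The steady-state mean of $(r-\rho)^2$ is $\sigma_\mu^2+(\rho-\rho_\mu)^2$, and $\Pi_\mu P_\mu=\Pi_\mu$. Therefore
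$$\Pi_\mu(L_{\mu,\rho}h-h)=\Phi_\mu(\rho)\qquad\text{for every }h. \tag{1}$$

**Lemma 2.2:** *For each $\rho$, the equation $G_\rho h=h+ce$ has exactly one solution $(c,h)$ with $h(i^*)=0$. In it, $c=\Phi(\rho)$, and $h=h_\rho$ is continuous in $\rho$. Moreover, $L_{\mu,\rho}h_\rho=G_\rho h_\rho$ if and only if $\mu$ is $\rho$-optimal.*

**Proof:** For any policy $\nu$, the matrix $I-P_\nu$ has kernel $\mathbb Re$ and range $\{x:\Pi_\nu x=0\}$. So by (1), the linear system
$$L_{\nu,\rho}h=h+\Phi_\nu(\rho)e,\qquad h(i^*)=0$$
has a unique solution $h_{\nu,\rho}$, which is polynomial in $\rho$.

Take $\nu$ to be $\rho$-optimal, let $h=h_{\nu,\rho}$, and choose $\mu$ with $L_{\mu,\rho}h=G_\rho h$. The vector $G_\rho h-h$ is at least $\Phi(\rho)e$, while by (1) its $\Pi_\mu$-average is at most $\Phi(\rho)$. Since $\Pi_\mu>0$, it equals $\Phi(\rho)e$. This proves existence.

For any solution $(c,h)$, identity (1) gives $\Phi_\mu(\rho)\le c$, with equality exactly when $L_{\mu,\rho}h=G_\rho h$. Some policy attains equality. Thus $c=\Phi(\rho)$, and $h=h_{\mu,\rho}$ for every $\rho$-optimal $\mu$. This proves uniqueness and the last assertion. Finally, $h_\rho$ is continuous on each of the finitely many closed sets $\{\Phi_\mu=\Phi\}$, and these sets cover $\mathbb R$. □

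**Lemma 2.3:** *(a) Every optimal policy is consistent.*

*(b) If $\mu$ is $\rho$-optimal and $\rho_\mu\ge\rho$, then some consistent policy has mean at least $\rho$. The same holds with both inequalities reversed.*

**Proof:** (a) If $\mu$ is optimal, then $\Phi_\nu(\rho_\mu)\le\phi_\nu\le\phi_\mu=\Phi_\mu(\rho_\mu)$ for every $\nu$.

(b) If $\rho_\mu=\rho$, then $\mu$ itself is consistent. Otherwise, let $(\nu,y)$ maximize $\Phi_\nu(y)$ over all policies $\nu$ and all $y\ge\rho$. Since $\Phi_\mu(\rho_\mu)>\Phi_\mu(\rho)=\Phi(\rho)$, one has $y>\rho$. An interior maximum of a parabola is at its vertex, so $y=\rho_\nu$. As $\nu$ is $y$-optimal, it is consistent. The reversed case is symmetric. □

Identity (1) also gives the verification result, Proposition G2.8, at once. Its hypothesis, Assumption G2.7, provides $\phi_*$ and $J$ with $L_{\mu,\rho_\mu}J-J\le\phi_*e$ for all $\mu$, and with equality for $\mu_*$. Averaging yields $\phi_\mu\le\phi_*=\phi_{\mu_*}$.

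### 2.3 *The Q-factor Form of the Equations*

Let
$$F(Q,\rho)=w_\rho+PJ_Q-Q(i^*,a^*)e,\qquad Q_\rho=w_\rho+Ph_\rho+c_\rho e,$$
where the scalar $c_\rho$ is chosen so that $Q_\rho(i^*,a^*)=\Phi(\rho)$. By Lemma 2.2, $Q_\rho$ is continuous in $\rho$, and $J_{Q_\rho}=h_\rho+(\Phi(\rho)+c_\rho)e$. Consequently,
$$F(Q_\rho,\rho)=Q_\rho,\qquad\text{and}\qquad \mu\text{ is greedy for }Q_\rho\iff\mu\text{ is }\rho\text{-optimal}. \tag{2}$$

Assumption G2.9 introduces $\mu_*$ by asking for a solution of
$$Q=w_{\rho_*}+PJ_Q-\phi_*e,\qquad \mu_*\text{ greedy for }Q,\qquad \rho_*=\rho_{\mu_*}. \tag{3}$$

**Proposition 2.4:** *The policies $\mu_*$ that occur in solutions of (3) are exactly the consistent policies. In particular, (3) always has a solution.*

**Proof:** Maximizing the first equation of (3) over actions gives $G_{\rho_*}J_Q=J_Q+\phi_*e$. By Lemma 2.2, $\phi_*=\Phi(\rho_*)$ and $Q-Q_{\rho_*}$ is constant. So $\mu_*$ is consistent, by (2).

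Conversely, a consistent $\mu_*$ solves (3) with $\rho_*=\rho_{\mu_*}$, $Q=Q_{\rho_*}$, and $\phi_*=\Phi(\rho_*)$. A consistent policy exists by Lemma 2.3(a). □

The first part of this argument also shows that $Q_\rho$ is the only fixed point of $F(\cdot,\rho)$.

## 3. Dynamic Programming

The algorithm of Gosavi (2014) is restated below. As in its original analysis, the stopping test is omitted.

**Steps in Value Iteration:** Choose any $Q^1$ and $\rho^1$, and repeat the following for $k=1,2,\ldots$

**Step 1.** Set $Q^{k+1}=(1-\alpha_k)Q^k+\alpha_kF(Q^k,\rho^k)$.

**Step 2.** Let $\mu^{k+1}$ be any policy that is greedy for $Q^{k+1}$.

**Step 3.** Set $\rho^{k+1}=(1-\beta_k)\rho^k+\beta_k\rho_{\mu^{k+1}}$.

A *run* is any sequence produced in this way. The step sizes are averaging weights, $0<\alpha_k\le1$ and $0\le\beta_k\le1$. These bounds matter only for large $k$, since the starting point is arbitrary. The next condition is Assumption G3.2.

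**Assumption 3.1** $\quad\sum_k\alpha_k=\infty,\quad\sum_k\beta_k=\infty,\quad\beta_k/\alpha_k\to0.$

**Theorem 3.2:** *Let Assumption 3.1 hold.*

*(i) In every run, $\rho^k$ converges to some $y$, $Q^k\to Q_y$, and $\mu^k$ is $y$-optimal for all large $k$. If $y$ is not a switching point, $\mu^k$ is consistent for all large $k$.*

*(ii) Suppose that all solutions of (3) have the same $\rho_*$. Then, in every run, $y=\rho_*$ and $\mu^k$ is optimal for all large $k$.*

*(iii) For a policy $\mu_*$, one has $\mu^k\to\mu_*$ in every run if and only if $\mu_*$ is the only policy occurring in a solution of (3). In that case $\mu_*$ is optimal.*

Part (iii) is Theorem G3.3 with its exact hypothesis. The proof is given in Appendix A.

Theorem G3.3 has one further hypothesis, Assumption G3.1. It asks for the invertibility of a matrix $M$ obtained by differentiating $Q_\rho=F(Q_\rho,\rho)$ in $\rho$. For a greedy policy $\mu$, this matrix acts by
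$$Mx=x-Pv+x(i^*,a^*)e,\qquad v(j)=x(j,\mu(j)).$$
It is always invertible. Indeed, if $Mx=0$, then averaging the rows $(i,\mu(i))$ with $\Pi_\mu$ gives $x(i^*,a^*)=0$. Hence $v=P_\mu v$ is constant, so $x=Pv$ is constant and therefore zero.

Thus Assumption G3.1 restricts the MDP only if the existence of the derivative is counted as part of it. That reading is covered by the next result.

**Corollary 3.3:** *If $Q_\rho$ is differentiable on an open interval containing all the means $\rho_\mu$, then the hypothesis of Theorem 3.2(ii) holds.*

**Proof:** The function $Q_\rho(i^*,a^*)+\theta\rho^2=\Phi(\rho)+\theta\rho^2$ is a maximum of finitely many affine functions, with slopes $2\theta\rho_\mu$. Being differentiable on the interval, it has a single slope there. The affine function of a consistent policy $\mu$ touches it at $\rho_\mu$, and so has that slope. Hence all consistent policies have the same mean. □

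## 4. Numerical Results

The first two examples are exact counterexamples to the printed theorem. By Proposition 2.4 and the discussion above, both satisfy Assumption G2.9 and have invertible $M$.

### 4.1 *A Suboptimal Limit*

Take $\theta=1$ and a single state, in which actions 1 and 2 pay $0$ and $2$. Both policies have zero variance, so action 2 is the only optimal one. Let $\Delta^k$ be the Q-factor of action 2 minus that of action 1. Then
$$\Delta^{k+1}=(1-\alpha_k)\Delta^k+\alpha_k(4\rho^k-2).$$
Start from $Q^1=0$ and $\rho^1=0$. By induction, $\Delta^k<0$ and $\rho^k=0$ for all $k\ge2$. The algorithm therefore selects action 1 forever, for any admissible step sizes. This happens although the stronger Assumption G2.7 also holds, with $\phi_*=\rho_*=2$.

The example locates two errors in the published argument. First, both actions are consistent, so Proposition G2.10, which asserts that a solution of (3) is optimal, fails. System (3) omits the maximization over $\rho$ that is present in Assumption G2.7. Second, inequality (B7) of that paper requires the drift of the slow iterate, evaluated at $Q_\rho$, to decrease strictly in $\rho$. Here the drift vanishes at both $0$ and $2$.

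### 4.2 *Policies That Never Settle*

Take $\theta=1$ and two states. Every transition out of state 1 pays $2$, and every transition out of state 2 pays $-1$. From either state, action 1 leads to state 1 with probability $1/2$, and action 2 does so with probability $1/6$. The policies $(1,1)$ and $(2,2)$ have means $1/2$ and $-1/2$.

Let $\alpha_k=1$, $\beta_k=1/(k+1)$, and $D^k=J_{Q^k}(1)-J_{Q^k}(2)$. Step 1 gives
$$D^{k+1}=6\rho^k,\qquad Q^{k+1}(i,1)-Q^{k+1}(i,2)=D^k/3 .$$
Start with $D^1=1$ and $\rho^1=-1/4$. By induction,
$$\operatorname{sign}D^k=(-1)^{k+1},\qquad \rho_{\mu^{k+1}}=\frac{(-1)^{k+1}}2,\qquad \rho^k=\frac{(-1)^k}{4k}.$$
The greedy policy alternates between $(1,1)$ and $(2,2)$, with no ties. So Theorem G3.3 cannot be repaired by letting $\mu_*$ depend on the run, and the exception for switching points in Theorem 3.2(i) concerns a case that does occur.

### 4.3 *The Original Two-state MDP*

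Table 1 evaluates the four policies of the test problem in Section 5.1 of Gosavi (2014).

Table 1. Policy values for $\theta=0.15$, rounded.

| $\mu$ | $\rho_\mu$ | $\phi_\mu$ | $\Phi_{(1,2)}(\rho_\mu)$ |
|---|---|---|---|
| (1,1) | 5.83 | 1.31 | 2.76 |
| (1,2) | 8.63 | 3.93 | 3.93 |
| (2,1) | 11.04 | −32.05 | 3.06 |
| (2,2) | 10.95 | −17.18 | 3.12 |

Each policy other than $(1,2)$ is beaten by $(1,2)$ at its own mean. Thus $(1,2)$ is the only consistent policy, and every run converges to it by Theorem 3.2(iii).

## 5. Conclusions

The iterates of variance-penalized value iteration converge under the original step-size conditions alone. The greedy policies of all runs converge to one policy exactly when the Bellman system (3) singles out that policy. Two questions are left open.

(1) Can the runs that converge to a switching point, such as the one in Section 4.2, be characterized?

(2) What is the correct form of Theorem G4.3? Its published proof relies on the two steps refuted in Section 4.1, and the estimate below covers only synchronous, noise-free updates.

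## References

J. Abounadi, D.P. Bertsekas, and V.S. Borkar. Learning algorithms for Markov decision processes with average cost. *SIAM Journal on Control and Optimization*, 40:681–698, 2001.

V.S. Borkar. Stochastic approximation with two time scales. *Systems & Control Letters*, 29:291–294, 1997.

V.S. Borkar. *Stochastic Approximation: A Dynamical Systems Viewpoint*. Hindustan Book Agency and Cambridge University Press, 2008.

A. Federgruen and P.J. Schweitzer. Nonstationary Markov decision problems with converging parameters. *Journal of Optimization Theory and Applications*, 34:207–241, 1981.

J. Filar, L. Kallenberg, and H. Lee. Variance-penalized Markov decision processes. *Mathematics of Operations Research*, 14(1):147–161, 1989.

A. Gosavi. Variance-penalized Markov decision processes: Dynamic programming and reinforcement learning techniques. *International Journal of General Systems*, 43(6):649–669, 2014.

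R.A. Howard. *Dynamic Programming and Markov Processes*. MIT Press, 1960.

A. Mustafin, A. Olshevsky, and I.Ch. Paschalidis. On value iteration convergence in connected MDPs. arXiv:2406.09592, 2024.

L. Xia. Optimization of Markov decision processes under the variance criterion. *Automatica*, 73:269–278, 2016.

L. Xia. Risk-sensitive Markov decision processes with combined metrics of mean and variance. *Production and Operations Management*, 29(12):2808–2827, 2020.

L. Xia and S. Ma. Global algorithms for mean-variance optimization in Markov decision processes. arXiv:2302.13710, 2023.

## Appendix A Proof of Theorem 3.2

The plan is as follows. Lemma A.1 shows that $Q^k$ follows $Q_{\rho^k}$ up to additive constants. It follows that $\rho^k$ cannot keep crossing a non-switching point in both directions, and so it converges. Lemma 2.3 then identifies the limit.

One scalar fact is used repeatedly. If $u_k\ge0$, $0<a_k\le1$, and $\sum_k a_k=\infty$, then
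$$u_{k+1}\le(1-a_k)u_k+o(a_k)\quad\Longrightarrow\quad u_k\to0. \tag{A1}$$
Indeed, for each $\epsilon>0$ one eventually has $(u_{k+1}-\epsilon)^+\le\exp(-a_k)\,(u_k-\epsilon)^+$.

Step 3 keeps $\rho^k$ in the convex hull of $\rho^1$ and the finitely many means $\rho_\mu$. Thus $\rho^k$ is bounded, and
$$\rho^{k+1}-\rho^k=O(\beta_k)=o(\alpha_k). \tag{A2}$$

**Lemma A.1:** $\operatorname{sp}(Q^k-Q_{\rho^k})\to0$.

**Proof:** *Passing to state values.* Put $V^1=0$ and
$$V^{k+1}=(1-\alpha_k)V^k+\alpha_k\left(J_{Q^k}-Q^k(i^*,a^*)e\right),\qquad d^k=Q^k-w_{\rho^k}-PV^k .$$
Step 1 gives
$$d^{k+1}=(1-\alpha_k)d^k+w_{\rho^k}-w_{\rho^{k+1}}.$$
Since $w_\rho$ is polynomial in $\rho$, (A2) and (A1) show that $d^k\to0$. The vector $Q^k-Q_{\rho^k}$ equals $d^k+P(V^k-h_{\rho^k})$ plus a constant. It therefore suffices to prove that
$$u_k:=\operatorname{sp}(V^k-h_{\rho^k})\to0.$$

*Freezing $\rho$ on a block.* By regularity, there are $N\ge1$ and $\eta>0$ such that every entry of $P_\mu^s$ is at least $2\eta$, for all $\mu$ and all $s\ge N$. Divide the iterations into consecutive blocks $[m,n)$ with
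$$4N\le\sum_{l=m}^{n-1}\alpha_l\le4N+1 .$$
Below, $o(1)$ refers to $m\to\infty$ and is uniform over $m\le k\le n$.

In a given block, write $\rho=\rho^m$ and $h=h_\rho$, and fix one $\rho$-optimal policy $\nu$. By (A2), $\rho^k-\rho=o(1)$. Uniform continuity on bounded sets and $d^k\to0$ then give
$$h_{\rho^k}-h=o(1),\qquad \xi^k:=J_{Q^k}-G_\rho V^k=o(1).$$
Define $x^m=V^m-h$ and
$$x^{k+1}=(1-\alpha_k)x^k+\alpha_k\left[G_\rho(h+x^k)-G_\rho h+\xi^k\right].$$
The vector $G_\rho h-h$ is constant, and $G_\rho$ commutes with adding constants. By induction, $x^k$ and $V^k-h$ differ by a constant. Hence $u_k=\operatorname{sp}(x^k)+o(1)$.

Because $G_\rho h=L_{\nu,\rho}h$, every vector $x$ satisfies
$$P_\nu x\le G_\rho(h+x)-G_\rho h\le(\max x)e .$$
Iterating these two bounds, and using that the step sizes in a block have bounded sum, gives
$$B_kx^m-o(1)e\le x^k\le(\max x^m)e+o(1)e,\qquad B_k=\prod_{l=m}^{k-1}\left[(1-\alpha_l)I+\alpha_lP_\nu\right]. \tag{A3}$$
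Since $B_k$ is stochastic,
$$u_k\le u_m+o(1)\qquad(m\le k\le n). \tag{A4}$$

*Contraction over a full block.* Expand $\prod_{l=m}^{n-1}(1-\alpha_l+\alpha_lz)=\sum_sq_sz^s$. The $q_s$ are nonnegative and sum to one. Evaluating at $z=1/2$ gives
$$\sum_{s<N}q_s\le2^N\prod_{l=m}^{n-1}(1-\alpha_l/2)\le2^N\exp(-2N)<\tfrac12 .$$
So every entry of $B_n=\sum_sq_sP_\nu^s$ is at least $\eta$. Each row thus puts weight at least $\eta$ on a largest coordinate of $x^m$, which gives
$$\min B_nx^m\ge\min x^m+\eta\operatorname{sp}(x^m).$$
Together with (A3), this yields $u_n\le(1-\eta)u_m+o(1)$. By (A1) with the constant weight $\eta$, $u_k\to0$ along the block endpoints. By (A4), $u_k\to0$ along all $k$. □

**Proof:** (Theorem 3.2) Fix $y\in\mathbb R$. Suppose $\operatorname{sp}(Q-Q_y)$ is smaller than every nonzero gap $|Q_y(i,a)-Q_y(i,b)|$. Then every policy greedy for $Q$ is greedy for $Q_y$. Lemma A.1, the continuity of $Q_\rho$, and (2) therefore provide a $\delta>0$ such that
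$$k\text{ large and }|\rho^k-y|\le\delta\quad\Longrightarrow\quad\mu^k\text{ is }y\text{-optimal}. \tag{A5}$$

(i) Suppose that $\rho^k$ does not converge. Choose a non-switching point $y$ strictly between its lower and upper limits, and let $z$ be the common mean of the $y$-optimal policies. Assume $z\le y$; the other case is symmetric. There are infinitely many $k$ with $\rho^k\le y<\rho^{k+1}$. For large such $k$, (A2) and (A5) show that $\mu^{k+1}$ is $y$-optimal. But then
$$\rho^{k+1}=(1-\beta_k)\rho^k+\beta_kz\le y,$$
a contradiction.

From now on, let $y=\lim\rho^k$. By (A5), $\mu^k$ is eventually $y$-optimal. By Lemma A.1, $\operatorname{sp}(Q^k-Q_y)\to0$. The map $F$ is continuous and is unchanged when a constant is added to $Q$, so $F(Q^k,\rho^k)\to Q_y$. Step 1 and (A1) now give $\|Q^k-Q_y\|\to0$.

If every $y$-optimal policy had mean greater than $y$, then $\rho^{k+1}-\rho^k\ge c\beta_k$ would hold for some $c>0$ and all large $k$. This is impossible, because $\sum_k\beta_k=\infty$. The same reasoning applies on the other side. Hence
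$$\text{some }y\text{-optimal policy has mean}\le y,\ \text{ and some }y\text{-optimal policy has mean}\ge y. \tag{A6}$$
If $y$ is not a switching point, it follows that all $y$-optimal policies have mean $y$, so they are consistent.

(ii) By Proposition 2.4, every consistent policy has mean $\rho_*$. Lemma 2.3(b) and (A6) give $\rho_*\le y\le\rho_*$. Let $\nu$ be an optimal policy. By Lemma 2.3(a), $\rho_\nu=\rho_*$. For large $k$, $\mu^k$ is $\rho_*$-optimal, and so
$$\phi_{\mu^k}\ge\Phi_{\mu^k}(\rho_*)\ge\Phi_\nu(\rho_*)=\phi_\nu .$$
Thus $\mu^k$ is optimal.

(iii) If $\mu_*$ is the only consistent policy, then it is the only optimal policy by Lemma 2.3(a). Part (ii) then gives $\mu^k=\mu_*$ for all large $k$.

Conversely, by (2), every consistent policy $\mu$ yields the constant run $(Q^k,\rho^k,\mu^k)=(Q_{\rho_\mu},\rho_\mu,\mu)$. If $\mu^k\to\mu_*$ in every run, every consistent policy must equal $\mu_*$. At least one exists, and Proposition 2.4 completes the proof. □
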